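# EXACT WORST-CASE TAILS BEYOND AN EXPLICIT MARGIN FOR THE CHANCE-CONSTRAINED KNAPSACK PROBLEM WITH INDEPENDENT SHAPE-CONSTRAINED VOLUMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a chance-constrained knapsack problem (CCKP) with independent volumes, the worst-case violation probability is easy to identify if every ambiguity set has a stochastically largest member. Once moments are prescribed, there is usually no such member, and existing methods use conservative bounds. We show that shape information allows an exact evaluation. Suppose that the volumes are independent and bounded, and that each has a log-concave distribution function or is a mixture of such distributions with a common mean. This covers nonincreasing, log-concave, and symmetric unimodal densities. If every ambiguity set has a largest member in the increasing convex order, then these members are the exact worst case whenever the capacity exceeds their total mean by at least $2d$. Here $d$ is the largest distance from the mean of one item to its upper bound. For fixed means and the stop-loss order of degree $k$, the same holds with the margin $\sqrt{k(k-1)/2}\,\sigma+2k^2d$, where $\sigma$ is the standard deviation of the total volume under these members. Beyond these margins, this solves the extremal problems behind the Hoeffding and Bennett inequalities for nonincreasing densities, and their analogues for any number of moments. The constant 2 is optimal for $k=1$. For every $k$, if the coefficient of $d$ may be enlarged, the infimum of the valid coefficients of $\sigma$ is the largest zero of the $k$th Hermite polynomial. The result fails without the shape assumption.

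**Key words.** distributionally robust optimization, knapsack problem, chance constraint, nonparametric, stochastic dominance, Stein kernel

**MSC codes.** 90C15, 90C17, 90C27, 60E15

## 1. Introduction.

When the item volumes in a knapsack problem are uncertain, it is natural to limit the probability of overflow. When their distributions are only partly known, this leads to the distributionally robust chance-constrained knapsack problem

$$\text{(DR-CCKP)}\quad \max_{x\in\{0,1\}^n}\left\{\sum_{i=1}^n c_ix_i:\ \sup_{F\in\mathcal F}\text{Prob}\Big(\sum_{i=1}^n\tilde a_ix_i>b\Big)\le\alpha\right\}. \tag{1.1}$$

Here $c_i$ is a profit, $b$ is the capacity, and $\alpha$ is the risk tolerance. The volumes $\tilde a_i$ are independent, the distribution of $\tilde a_i$ lies in an ambiguity set $\mathcal F_i$, and $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_n$. Because of independence, the supremum in (1.1) is a nonconvex problem even for a fixed $x$. Two lines of research address it.

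The first line uses nonparametric information. Xu, Zhang, Xu, and Long [35] bound the tail of each volume by a linear function, whose slope they call the maximum average tail probability distribution (MATPD). They derive an explicit bound on the violation probability from first-order stochastic dominance. For symmetric unimodal volumes with known supports, uniform distributions are the worst case above the mean [3, 7]. These arguments need a member of $\mathcal F_i$ whose one-sided or two-sided tail is largest at every point, and moment constraints usually rule this out. In their conclusions, the authors of [35] propose to combine monotonicity, convexity, and tail bounds with moments. They regard an explicit bound as unlikely and suggest the entropic value-at-risk (EVaR) instead.

The second line uses moments. With known supports and means, or also variances, the supremum in (1.1) is the extremal problem behind the inequalities of Hoeffding [15] and Bennett [4]. Already for two summands, the extremal distributions in such problems change with the threshold [16]. Optimization models therefore bound the probability through exponential moments [17, 22, 24, 28]; see also [23]. Bentkus [5] and Pinelis [26] use the functions $(y-u)_+^k$ in place of exponentials, which reduces the loss to constant factors, such as $e$ or $e^2/2$, relative to a log-concave majorant of a comparison tail. Exact bounds that combine moments and shape are available when independence is not imposed [19, 27]. There are also exact results for unbounded nonnegative summands with bounded means, such as the recent one in [32], which applies beyond twice the total mean.

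In this article, we show that a weak shape assumption removes the loss entirely once the capacity exceeds the mean by an explicit margin. For example, let the $\tilde a_i$ be independent, with nonincreasing densities on $[0,1]$ and means $\nu_i$. We prove that

$$\text{Prob}\Big(\sum_{i=1}^n\tilde a_i>b\Big)\le\text{Prob}\Big(\sum_{i=1}^nB_iU_i>b\Big)\qquad\text{for all } b\ge\sum_{i=1}^n\nu_i+2, \tag{1.2}$$

where $B_i$ is Bernoulli with mean $2\nu_i$, $U_i$ is uniform on $[0,1]$, and all are independent. The bound is attained when an atom at zero is allowed.

The article makes three contributions, all for independent bounded volumes that are *regular* in the sense of Definition 2.1.

1. We prove that higher-order dominance between the volumes implies first-order dominance between their sums beyond an explicit margin (Theorem 3.1). In that range we obtain the exact worst case for several ambiguity sets. They include nonincreasing or convex densities with any number of moments, and log-concave distribution functions with a mean bound and a MATPD bound.
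2. We determine the optimal constant in the margin for the increasing convex order, and the critical coefficient of the standard deviation for every degree (Theorem 5.1 and Proposition 5.2).
3. Under explicit conditions on $\alpha$ and $b$, we show that the DR-CCKP over these sets has the same feasible solutions as one CCKP with known distributions (Theorem 4.1).

The closest results that we know concern parametric families. Hoeffding [14] and Gleser [13] compare tails of Bernoulli sums at a bounded distance from the mean, and Darroch [9] locates the mode of such sums. Székely and Bakirov [33] use the location of modes to compare tails of Gaussian quadratic forms. We follow the same plan of replacing one summand at a time. The obstacle is that a sum of unimodal variables need not be unimodal [12]. The main new step is Theorem 3.2, which determines the signs of the derivatives of the tail of a sum beyond the margin. Its proof uses Stein kernels [8, 31] and a weighted integration by parts of the kind familiar from Malliavin calculus [25].

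*Organization.* Section 2 describes the ambiguity sets. Section 3 evaluates the worst-case violation probability. Section 4 derives the robust counterpart. Section 5 treats sharpness and extensions. Section 6 gives a numerical example, and section 7 concludes.

*Notation.* We write $N=\{1,\dots,n\}$, $y_+=\max\{y,0\}$, and $D=-d/dy$. The standard normal cumulative distribution function (CDF) is $\Phi$. For an integer $k\ge1$, we set $z_k=\sqrt{k(k-1)/2}$.

## 2. Ambiguity sets with shape and moment information.

Throughout, the distributions in $\mathcal F_i$ are supported in a bounded interval $[s_i,t_i]$.

**Definition 2.1** (regular distribution). *A distribution with bounded support is regular if it is a mixture of distributions that have log-concave CDFs and a common mean.*

A distribution on $[s,t]$ with a nonincreasing density on $(s,\infty)$, and possibly an atom at $s$, is regular because its CDF is concave on $[s,\infty)$. Log-concave densities also have log-concave CDFs [1, 29]. Symmetric unimodal distributions with bounded support are regular because they are mixtures of uniform distributions with a common center [12]. In particular, the uniform, truncated exponential, and truncated Pareto distributions used in [35] are regular.

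**Definition 2.2** (dominant member). *A distribution $F_i^*\in\mathcal F_i$ is a dominant member of degree $k\ge1$ if, for $\tilde a_i^*\sim F_i^*$ and every $\tilde a_i$ with distribution in $\mathcal F_i$,*

$$E(\tilde a_i-u)_+^k\le E(\tilde a_i^*-u)_+^k\qquad\forall u\in\mathbb R. \tag{2.1}$$

*For $k\ge2$, we also require $E\tilde a_i=E\tilde a_i^*$.*

Condition (2.1) is the stop-loss order of degree $k$. For $k=1$ it is the increasing convex order, and the first-order dominance used in [35] corresponds to $k=0$. Letting $u\to-\infty$ shows that $E\tilde a_i\le E\tilde a_i^*$ when $k=1$, and that $\text{Var}\,\tilde a_i\le\text{Var}\,\tilde a_i^*$ when $k\ge2$.

We recall the Markov–Krein theorem [18, Chapters II and III]. Suppose that $m_1,\dots,m_k$ are the first $k$ moments of some distribution on $[0,w]$. Among all such distributions, there is one with finite support that maximizes $E\psi(Z)$ simultaneously for all smooth $\psi$ with $\psi^{(k+1)}>0$. It is called the *upper principal representation*. For $k=1$ it is supported on $\{0,w\}$. For $k=2$ and $m_1<w$, it is supported on $\{(wm_1-m_2)/(w-m_1),\,w\}$.

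The next theorem lists four useful ambiguity sets. Its one-dimensional arguments are standard (compare [11]). We omit the item index.

**Theorem 2.3.** *Let $w=t-s>0$. Each of the following sets of distributions on $[s,t]$, if nonempty, consists of regular distributions and has a dominant member of the stated degree.*

(i) *Monotone densities, degree $k$. The first $k$ moments are prescribed, and the density is nonincreasing on $(s,\infty)$; an atom at $s$ is allowed. The dominant member is the law of $s+VZ^*$. Here $V$ is uniform on $[0,1]$, and the independent variable $Z^*$ follows the upper principal representation of $m_j=E(\tilde a-s)^j/EV^j$, $j\le k$. If the density must also be convex on $(s,\infty)$, the same holds with $V$ of density $2(1-v)$.*

(ii) *Symmetric unimodal distributions, degree 3. The center is $\nu=(s+t)/2$, and the variance is at most $\sigma^2\le w^2/12$. The dominant member is uniform on $[s,t]$ with probability $12\sigma^2/w^2$ and equals $\nu$ otherwise.*

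(iii) *Mean and MATPD, degree 1. The CDF is log-concave, the mean is at most $\nu$, and $\text{Prob}(\tilde a>y)\le(t-y)/\ell$ for $y\in[s,t]$. Here $0<\ell\le w$ and $\ell/2<t-\nu<w$. The dominant member is given by*

$$F^*(t-u)=\begin{cases}1-u/\ell,&0\le u\le u_0,\\ (1-u_0/\ell)\,e^{-\lambda(u-u_0)},&u_0\le u\le w,\end{cases}\qquad u_0=(\ell-1/\lambda)_+,$$

*where $\lambda>0$ is chosen so that the mean is $\nu$. Without the MATPD bound, the same holds for $s<\nu<t$ with $F^*(t-u)=e^{-\lambda u}$ on $[0,w]$.*

(iv) *Log-concave densities, degree 1. The mean is $\nu\in(s,t)$. The dominant member has mean $\nu$ and a density proportional to $e^{\lambda y}$ on $[s,t]$.*

*Proof.* Regularity was noted above.

(i) The distributions with the stated shape are exactly the laws of $s+VZ$ with $Z\in[0,w]$ independent of $V$ [12, 34]. The moment conditions become $EZ^j=m_j$. The function $\psi(z)=E(s+Vz-u)_+^k$ is a uniform limit on $[0,w]$ of smooth functions with positive derivative of order $k+1$. The Markov–Krein theorem therefore gives (2.1).

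(ii) Write $\tilde a=\nu+\sqrt Z\,U$, where $U$ is uniform on $[-1,1]$, and the independent variable $Z\in[0,w^2/4]$ satisfies $EZ\le3\sigma^2$. Let $\varphi(y)=(\nu+y-u)_+^3$ and $\psi(z)=E\varphi(\sqrt z\,U)$. Integration by parts gives

$$\psi'(z)=\tfrac14E\big[(1-U^2)\varphi''(\sqrt z\,U)\big].$$

Since $\varphi''$ is nonnegative and convex and $U$ is symmetric, $\psi'$ is nonnegative and nondecreasing. Hence $E\psi(Z)$ is largest when $Z\in\{0,w^2/4\}$ and $EZ=3\sigma^2$.

(iii) Put $R(u)=F(t-u)$ and $R^*(u)=F^*(t-u)$, so that $\int_0^wR=t-E\tilde a$. As $\lambda$ runs from $0$ to $\infty$, the integral $\int_0^wR^*$ moves continuously from $w$ to $\ell/2$. A suitable $\lambda$ thus exists. The function $R^*$ is log-concave, and $e^{-v}\ge1-v$ gives $R^*(u)\ge1-u/\ell$. So $F^*$ belongs to the set.

For any member, $R\ge R^*$ on $[0,u_0]$, and $\log R-\log R^*$ is concave on $[u_0,w]$. Thus $R-R^*$ is first nonnegative and then nonpositive. Its total integral is nonnegative, so $\int_0^v(R-R^*)\ge0$ for every $v\ge0$. Since $E(\tilde a-t+v)_+=\int_0^v(1-R)$, this proves (2.1). Without the MATPD bound, the same argument applies with $u_0=0$.

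(iv) Let $p$ and $p^*$ be the two densities. The set $\{p\ge p^*\}$ is an interval in $[s,t]$. Subtract from $(y-u)_+$ its chord over this interval. The product of the result with $p-p^*$ is nonpositive. The chord has the same expectation under both densities, and (2.1) follows. ∎

## 3. Evaluating the chance constraint under the ambiguity set.

We now assume that every $\mathcal F_i$ consists of regular distributions and has a dominant member $F_i^*$ of the same degree $k$. Let $\nu_i$ and $\sigma_i^2$ be the mean and variance of $F_i^*$. For $x\in\mathbb R_+^n$, define

$$\nu(x)=\sum_i\nu_ix_i,\qquad\sigma(x)^2=\sum_i\sigma_i^2x_i^2,\qquad d(x)=\max_i\,(t_i-\nu_i)x_i.$$

Let $P^*(x)=\text{Prob}(\sum_i\tilde a_i^*x_i>b)$, where the $\tilde a_i^*\sim F_i^*$ are independent.

**Theorem 3.1.** *Suppose that every $\mathcal F_i$ consists of regular distributions on $[s_i,t_i]$ and has a dominant member of degree $k$. If $x\in\mathbb R^n_+$ satisfies*

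$$\nu(x)+z_k\,\sigma(x)+2k^2d(x)\le b, \tag{3.1}$$

*then*

$$\sup_{F\in\mathcal F}\text{Prob}\Big(\sum_{i=1}^n\tilde a_ix_i>b\Big)=P^*(x). \tag{3.2}$$

*Proof.* Positive scaling preserves regularity and dominance. After deleting the items with $x_i=0$, we may therefore assume that all $x_i=1$. Since $F_i^*\in\mathcal F_i$, it suffices to show that replacing one volume $\tilde a_i$ by $\tilde a_i^*$ cannot decrease the violation probability, whichever distributions from $\mathcal F_j$ the other volumes have.

Let $S=\sum_{j\ne i}\tilde a_j$ and $d'=\max_{j\ne i}(t_j-E\tilde a_j)$, with $d'=0$ if there is no other item. Put

$$y'=ES+z_k\sqrt{\text{Var}\,S}+(2k^2-1)d'.$$

First, we check that

$$y'\le\sum_{j\ne i}\nu_j+z_k\sigma(x)+(2k^2-1)d(x)\le b-t_i.$$

For $k\ge2$, the first inequality holds because the means are fixed and the variances are at most $\sigma_j^2$. For $k=1$, let $j$ attain the maximum in $d'$. Then $y'=t_j+\sum_{l\ne i,j}E\tilde a_l$, and $E\tilde a_l\le\nu_l$. The second inequality follows from (3.1) and $t_i\le\nu_i+d(x)$.

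Second, Theorem 3.2 below provides a nonnegative measure $\pi$ such that $\text{Prob}(S>y)=\int(v-y)_+^k\,\pi(dv)$ for all $y\ge y'$. Since $b-\tilde a_i\ge y'$, we obtain

$$\text{Prob}(S+\tilde a_i>b)=\int E\big(\tilde a_i-(b-v)\big)_+^k\,\pi(dv).$$

The same formula holds for $\tilde a_i^*$, and (2.1) completes the proof. ∎

The margin in (3.1) is $2d(x)$ for $k=1$, $\sigma(x)+8d(x)$ for $k=2$, and $\sqrt3\,\sigma(x)+18d(x)$ for $k=3$. Inequality (1.2) follows from Theorem 2.3(i) with $k=1$. For $k=1$, the proof also shows that $2d(x)$ can be replaced by the sum of the two largest values of $(t_i-\nu_i)x_i$. The condition is then the robust constraint of Bertsimas and Sim [6], centered at the means and with a budget of two.

It remains to prove the representation of the tail.

**Theorem 3.2.** *Let $Y_1,\dots,Y_n$ be independent and regular, with $EY_i=0$ and $Y_i\le d$. Let $S$ be their sum and $\sigma^2$ its variance. For $k\ge1$, put $y_k=z_k\sigma+(2k^2-1)d$. There is a nonnegative measure $\pi$ on $(y_k,\infty)$ such that*

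$$\text{Prob}(S>y)=\int(v-y)_+^k\,\pi(dv)\qquad\forall y\ge y_k. \tag{3.3}$$

*In particular, $S$ has a nonincreasing density on $(d,\infty)$.*

*Proof.* First, we reduce to smooth distributions. Call $Y_i$ *smooth* if it has a random label with finitely many values such that, given the label, it has mean zero, a log-concave CDF, and a $C^1$ density with bounded support.

Each $Y_i$ is a weak limit of uniformly bounded smooth variables with upper bounds tending to $d$. Indeed, by the law of large numbers, a mixture is a weak limit of finite averages of its components. We then add an independent symmetric variable with a $C^1$ log-concave density supported on $[-\delta,\delta]$. This preserves the log-concavity of each CDF, because convolutions of log-concave functions are log-concave [29].

From now on, let the $Y_i$ be smooth, and let $G$ be an independent normal variable with mean zero, variance $\varepsilon>0$, and density $\gamma$. Let $f$ and $\sigma^2$ denote the density and variance of $S+G$. We will prove that

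$$D^kf(y)\ge0\qquad\text{for } y>z_k\sigma+(2k^2-1)d. \tag{3.4}$$

This implies the theorem. Passing to the limit, the distributional derivative $D^{k+1}\text{Prob}(S>y)$ of the original tail is nonnegative on $(y_k,\infty)$, so it is a measure $k!\,\pi$. The tail vanishes for large $y$, so integration gives (3.3) almost everywhere. Both sides are right-continuous, and hence (3.3) holds for all $y\ge y_k$.

Second, we introduce cones of functions that contain $f$. The Stein kernel of a centered density $p$ is

$$\tau(y)=\frac1{p(y)}\int_y^\infty v\,p(v)\,dv. \tag{3.5}$$

Let $\tau_i$ and $\tau_i'$ be the values at $Y_i$ of this function and its derivative, for the conditional density of $Y_i$ given its label. By Lemma 3.3, $\tau_i$ is nonnegative and bounded. For $J\subseteq N$, define

$$S_J=\sum_{i\in J}Y_i,\qquad T_J=\varepsilon+\sum_{i\in J}\tau_i,\qquad A_{J,g}(y)=E\big[g(T_J)\,\gamma(y-S_J)\big].$$

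A *basic function of level $j$* is a function $y\mapsto A_{J,g}(y-u)$ with

$$u\le jd,\qquad g(T)=\prod_{l=1}^m\frac1{T+q_l},\qquad 0\le m\le2j,\qquad q_l\ge0. \tag{3.6}$$

Let $\mathcal K_j$ consist of the integrals of such functions against finite nonnegative measures on bounded sets of parameters. Then $f\in\mathcal K_0\subseteq\mathcal K_1\subseteq\cdots$, and all these functions are nonnegative. They can be differentiated under the integral any number of times, since $T_J\ge\varepsilon$ and $\gamma$ has bounded derivatives.

Put $r=(3k-2)d$. Lemma 3.4 shows that, for $A\in\mathcal K_j$ with $j\le k-1$,

$$DA(y)=(y-r)B(y)+C(y)\quad\forall y\in\mathbb R,\qquad\text{with } B,C\in\mathcal K_{j+1}. \tag{3.7}$$

Now fix $y$ as in (3.4), and let

$$\rho=y-r,\qquad M=\sigma^2+2d\sigma+(2k+1)d^2,\qquad\theta=\frac{\rho}{M+d\rho}.$$

Note that $\rho>z_k\sigma+\rho_0d\ge0$, where $\rho_0=(2k-1)(k-1)$. Lemma 3.5 shows that

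$$DA(y)\ge\theta A(y)\qquad\forall A\in\mathcal K_{k-1}. \tag{3.8}$$

Third, we verify that $\theta\rho\ge z_k^2$. This is clear for $k=1$. Let $k\ge2$. Since $\theta\rho$ increases with $\rho$, it suffices to take $\rho=z_k\sigma+\rho_0d$. For this value,

$$\rho^2-z_k^2d\rho=z_k^2\sigma^2+z_k(2\rho_0-z_k^2)\,d\sigma+\rho_0(\rho_0-z_k^2)\,d^2.$$

We have $\rho_0\ge3z_k^2$, $z_k\ge1$, and $2\rho_0\ge2k+1$. Hence the right-hand side is at least $z_k^2M$, as required.

Finally, set $\theta_j=\theta-j(j-1)/(2\rho)$, which is nonnegative for $j\le k$. We prove by induction on $j=1,\dots,k$ that

$$D^jA(y)\ge\theta_j\,D^{j-1}A(y)\qquad\forall A\in\mathcal K_{k-j}. \tag{3.9}$$

The case $j=1$ is (3.8). Suppose that (3.9) holds up to some $j<k$. Since the cones are nested, it follows that $D^lB(y)\ge0$ for all $l\le j$ and $B\in\mathcal K_{k-j}$. Take $A\in\mathcal K_{k-j-1}$ and $B,C\in\mathcal K_{k-j}$ as in (3.7). At the point $y$, the product rule gives

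$$\begin{aligned}D^{j+1}A&=\rho D^jB-jD^{j-1}B+D^jC\\&\ge(\rho\theta_j-j)D^{j-1}B+\theta_jD^{j-1}C\\&\ge\theta_{j+1}\big(\rho D^{j-1}B+D^{j-1}C\big)\ \ge\ \theta_{j+1}D^jA.\end{aligned}$$

The last step uses $D^jA=\rho D^{j-1}B-(j-1)D^{j-2}B+D^{j-1}C$, where the middle term is absent for $j=1$. This proves (3.9). Applying it to $f$ for $j=1,\dots,k$ yields (3.4). ∎

We now prove the three lemmas. The shape assumption enters only through the first, which bounds the rate at which a Stein kernel can decrease.

**Lemma 3.3.** *Let $Y\le d$ have mean zero, a log-concave CDF $F$, and a $C^1$ density $p$ with bounded support. On the interior of the support, the kernel (3.5) satisfies*

$$\tau'(y)\ge-d,\qquad0<\tau(y)\le d(d-y). \tag{3.10}$$

*Moreover, $\tau$ is absolutely continuous, $E[\tau(Y)|\tau'(Y)|]<\infty$, and*

$$E[Y\varphi(Y)]=E[\tau(Y)\varphi'(Y)] \tag{3.11}$$

*for every absolutely continuous $\varphi$. Finally, $E|Y|^3\le6d\,EY^2$, and this bound holds for every centered regular $Y\le d$.*

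*Proof.* Let $y_-$ and $y_+$ here denote the endpoints of the support. Since $p/F$ is nonincreasing, $p>0$ on $(y_-,y_+)$. The function $H(y)=\int_y^\infty vp(v)\,dv$ is positive on this interval and vanishes at both ends. Log-concavity gives $p'/p^2\le1/F$. Therefore

$$\tau'(y)=-y-\frac{H(y)p'(y)}{p(y)^2}\ge-\frac{yF(y)+H(y)}{F(y)}=-\int_0^\infty\frac{F(y-v)}{F(y)}\,dv.$$

The last integral is nondecreasing in $y$, again by log-concavity. At the upper endpoint it equals $y_+-EY\le d$. Hence $\tau'\ge-d$.

It follows that $\tau$ has a limit in $[0,\infty]$ at the upper endpoint. This limit is zero, because $(\log H)'=-y/\tau$ and $\log H\to-\infty$ there. Integrating $\tau'\ge-d$ gives the upper bound in (3.10). It also shows that the nonnegative function $\tau'+d$ is integrable. Thus $\tau$ is absolutely continuous, and $E[\tau|\tau'|]=\int H|\tau'|<\infty$. Identity (3.11) is the integration by parts $-\int H'\varphi=\int H\varphi'$.

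From (3.11), $E\tau=EY^2$ and $E|Y|^3=2E[\tau|Y|]$. If $|Y|\le d$, then $\tau|Y|\le d\tau$. Otherwise $Y<-d$, and (3.10) gives $\tau|Y|\le2dY^2$. So $E|Y|^3\le6d\,EY^2$. This passes to finite mixtures and to the limits used in the proof of Theorem 3.2. ∎

The next two lemmas use the notation of that proof.

**Lemma 3.4.** *If $A\in\mathcal K_j$ and $r\ge(3j+1)d$, then $DA(y)=(y-r)B(y)+C(y)$ on $\mathbb R$ for some $B,C\in\mathcal K_{j+1}$.*

*Proof.* Let $h$ be a $C^1$ function on $[\varepsilon,\infty)$. Inside expectations, we abbreviate $h=h(T_J)$ and $\gamma=\gamma(y-S_J)$. For $i\in J$, apply (3.11) to $Y_i$, given all labels and the other variables. This yields

$$-E[\tau_ih\gamma']=E[Y_ih\gamma]-E[\tau_i\tau_i'h'\gamma].$$

The normal density satisfies $-E[\varepsilon h\gamma']=E[(y-S_J)h\gamma]$. Adding these identities, we obtain

$$D\,E[T_Jh\gamma]=y\,E[h\gamma]-\sum_{i\in J}E[\tau_i\tau_i'h'\gamma]. \tag{3.12}$$

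Take $g$ as in (3.6). Put $q_0=0$, $h(T)=g(T)/T$, and $h_l(T)=h(T)/(T+q_l)$ for $l=0,\dots,m$. Then

$$-h'=\sum_{l=0}^mh_l,\qquad(T-\varepsilon)h_l=h-(q_l+\varepsilon)h_l.$$

Write $\tau_i'=\omega_i-d$, where $\omega_i\ge0$ by Lemma 3.3. Since $\sum_{i\in J}\tau_i=T_J-\varepsilon$, identity (3.12) becomes

$$\begin{aligned}DA_{J,g}(y)={}&\big(y-(m+1)d\big)A_{J,h}(y)+d\sum_{l=0}^m(q_l+\varepsilon)A_{J,h_l}(y)\\&+\sum_{i\in J}\sum_{l=0}^mE\Big[\tau_i\omega_i\,A_{J\setminus\{i\},\,h_l(\cdot+\tau_i)}(y-Y_i)\Big].\end{aligned} \tag{3.13}$$

In the last line we conditioned on $Y_i$ and its label. This removes item $i$ from the sum, so $\omega_i$ never has to be differentiated.

Now replace $y$ by $y-u$. Every function on the right of (3.13) has at most $m+2\le2(j+1)$ factors and a shift of at most $u+d\le(j+1)d$. It is therefore basic of level $j+1$. The weights $\tau_i\omega_i$ are nonnegative and integrable, and $Y_i$ and $\tau_i$ are bounded. The first coefficient equals $y-r$ plus the constant $r-u-(m+1)d\ge0$. This proves the claim for basic functions, and integration over the parameters proves it for $\mathcal K_j$. ∎

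**Lemma 3.5.** *Let $\rho=y-(3k-2)d>0$. Then $DA(y)\ge\rho A(y)/(M+d\rho)$ for every $A\in\mathcal K_{k-1}$.*

*Proof.* Fix $J$. Let $W=S_J+G$, with density $f_J$, and define

$$v(y)=E[T_J\,\gamma(y-S_J)]/f_J(y).$$

This is the expectation of $T_J$ under the probability measure weighted by $\gamma(y-S_J)$. The function $h=g/T$ is nonincreasing, so $h(T_J)$ and $T_J$ have nonpositive covariance under that measure. Thus $A_{J,g}\le vA_{J,h}$. Dropping the last two terms of (3.13), we get

$$DA_{J,g}(y)\ge\frac{y-(m+1)d}{v(y)}\,A_{J,g}(y)\qquad\text{for } y\ge(m+1)d. \tag{3.14}$$

We bound $v$ in two steps.

First, (3.12) with $h=1$ gives $(vf_J)'=-yf_J$. Combining this with (3.14) for $g=1$ shows that $v'(y)\ge-d$ for $y\ge d$. Integrating the same identity twice gives

$$E[v(W);W>y]=E[T_J;W>y]=E[W(W-y);W>y]. \tag{3.15}$$

Second, fix $i\in J$ and $u\in\mathbb R$. The variable $Q=(Y_i-u)(Y_i-d)$ is nonpositive on $\{Y_i>u\}$ and nonnegative elsewhere. Hence $E[Q;Y_i>u]\le\text{Prob}(Y_i>u)\,EQ$. Together with (3.11), this gives

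$$E[\tau_i;Y_i>u]=E[Y_i(Y_i-u);Y_i>u]\le EY_i^2\cdot\text{Prob}(Y_i>u)+d\,E[Y_i;Y_i>u].$$

Apply this conditionally with $u=y-(W-Y_i)$ and sum over $i\in J$. Since $E[G;W>y]\ge0$, we find that

$$E[T_J;W>y]\le E[\sigma^2+dW;W>y]. \tag{3.16}$$

Let $y\ge d$ and $\eta=E[W-y\mid W>y]$. Using Jensen's inequality and $v'\ge-d$ in (3.15), we deduce from (3.16) that

$$\eta(y+\eta)\le\sigma^2+d(y+\eta),\qquad v(y)-d\eta\le\sigma^2+d(y+\eta).$$

The first inequality implies $\eta\le\sigma+d$. The second then gives

$$v(y)\le\sigma^2+2d\sigma+2d^2+dy\qquad\text{for } y\ge d. \tag{3.17}$$

Finally, let $y$ be as in the lemma, and let $A=A_{J,g}(\cdot-u)$ be basic of level $k-1$. Put $\xi=y-u-(m+1)d$. Then $\xi\ge\rho$ and $m+1\le2k-1$, so (3.17) gives $v(y-u)\le M+d\xi$. By (3.14),

$$DA(y)\ge\frac{\xi}{M+d\xi}A(y)\ge\frac{\rho}{M+d\rho}A(y).$$

Integration over the parameters completes the proof. ∎

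## 4. The robust counterpart of the DR-CCKP.

Section 4.1 reduces (1.1) to a problem with known distributions. Section 4.2 discusses how to evaluate and decompose that problem.

### 4.1. Reduction to known distributions.

Consider

$$\text{(CCKP}^*\text{)}\quad\max_{x\in\{0,1\}^n}\Big\{\sum_{i=1}^nc_ix_i:\ P^*(x)\le\alpha\Big\}. \tag{4.1}$$

Let $\alpha_k=1-\Phi(z_k)$. Thus $\alpha_1=0.5$, $\alpha_2\approx0.159$, and $\alpha_3\approx0.042$.

**Theorem 4.1.** *Let the ambiguity sets be as in Theorem 3.1.*

(i) *Every optimal solution of (4.1) that satisfies (3.1) is optimal for (1.1).*

(ii) *Let $\alpha<\alpha_k$ and $L=(k^2+4)/(\alpha_k-\alpha)$. If $\sigma(x)\ge L\,d(x)$ and $\sigma(x)>0$, then $x$ is feasible for (1.1) if and only if it is feasible for (4.1).*

(iii) *Let $\alpha$ and $L$ be as in (ii), let $d=\max_i(t_i-\nu_i)>0$, and let $\kappa\ge0$ satisfy $\nu_id\le\kappa\sigma_i^2$ for all $i$. If $b\ge(\kappa L^2+z_kL+2k^2)d$, then (1.1) and (4.1) have the same feasible set.*

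*Proof.* Since $F_i^*\in\mathcal F_i$, problem (4.1) is a relaxation of (1.1). Part (i) follows from Theorem 3.1.

(ii) If (3.1) holds, Theorem 3.1 applies. Suppose that it fails. By the Berry–Esseen inequality [30], the CDF of a standardized sum of independent centered variables $Y_i$ differs from $\Phi$ by at most $0.56\sum_iE|Y_i|^3/\sigma^3$. By Lemma 3.3, this error is at most $3.36\,d(x)/\sigma(x)$. Since $\Phi'\le0.4$,

$$P^*(x)\ge\alpha_k-(0.8k^2+3.36)\frac{d(x)}{\sigma(x)}>\alpha.$$

So $x$ is infeasible for both problems.

(iii) If $\sigma(x)\ge Ld$, use (ii). Otherwise $\nu(x)\le\kappa\sigma(x)^2/d\le\kappa L^2d$, and (3.1) holds. ∎

The bound on $b$ in (iii) does not involve $n$. It is conservative, and for a given instance it is simpler to solve (4.1) and then check (3.1).

### 4.2. Explicit formula and decomposition.

Take the sets of Theorem 2.3(i) with nonincreasing densities, $k=1$, and a common width $t_i-s_i=w$. For a binary $x$ that satisfies (3.1), the worst-case violation probability is

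$$P^*(x)=\sum_{j\ge1}\frac{\pi_j(x)}{j!}\sum_{l=0}^j(-1)^l\binom jl\Big(j-l-\frac{b-\sum_is_ix_i}{w}\Big)_+^j. \tag{4.2}$$

Here $\pi_j(x)$ is the coefficient of $\zeta^j$ in $\prod_{i:x_i=1}(1-p_i+p_i\zeta)$, with $p_i=2(\nu_i-s_i)/w$. To see this, condition on the number $j$ of selected items with $Z_i^*=w$, and use the formula for the tail of a sum of $j$ uniform variables. That formula also underlies [35, Theorem 3.1].

The decomposition in [35, Theorem 4.1] carries over as well. Suppose that each $\tilde a_i^*-s_i$ follows one of $K$ distributions. Let $\mathbf m$ list the number of selected items of each type, and let $\beta_\alpha(\mathbf m)$ be the lower $(1-\alpha)$-quantile of the corresponding sum. Then $P^*(x)\le\alpha$ if and only if

$$\sum_is_ix_i+\beta_\alpha(\mathbf m)\le b.$$

Hence (4.1) splits into at most $(n+1)^K$ knapsack problems with cardinality constraints. For general data, (4.1) is a CCKP with known independent volumes. The evaluation and approximation methods of [10, 20, 21] apply to it under their respective assumptions and relaxations.

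## 5. Sharpness and extensions.

Section 5.1 examines the margin and the shape assumption. Section 5.2 gives two further consequences of Theorem 3.1.

### 5.1. Sharpness of the assumptions.

Define the Hermite polynomial $\mathrm{He}_k$ by $D^k\Phi'=\mathrm{He}_k\,\Phi'$, and let $\bar z_k$ be its largest zero. For $k=1,2,3$ we have $\bar z_k=z_k$.

**Theorem 5.1.** *Fix $k\ge1$, and consider Theorem 3.1 with (3.1) replaced by $\nu(x)+z\sigma(x)+\Gamma d(x)\le b$.*

(i) *If $z>\bar z_k$, the statement holds for some $\Gamma$ that depends only on $k$ and $z$.*

(ii) *If $z<\bar z_k$, it fails for every $\Gamma$.*

*Proof.* (i) The case $k=1$ follows from Theorem 3.1, so let $k\ge2$. By the proofs in section 3, it suffices to find $\Gamma$ such that $D^kf(y)\ge0$ for $y>z\sigma+(\Gamma-1)d$ in every smooth instance.

Suppose that no such $\Gamma$ exists. After scaling to $\sigma=1$, we obtain smooth instances indexed by $\iota=1,2,\dots$ and points $y_\iota>z+\iota d_\iota$ with $D^kf_\iota(y_\iota)<0$. By (3.4), $y_\iota\le z_k+(2k^2-1)d_\iota$. Hence $d_\iota\to0$, and along a subsequence $y_\iota\to y^*\ge z>0$. By Lemma 3.3, $\sum_iE|Y_i|^3\le6d_\iota$. The central limit theorem shows that the distributions with densities $f_\iota$ converge weakly to the standard normal distribution.

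Call a sequence of functions *locally bounded* if, on each compact subset of $(0,\infty)$, it is uniformly bounded for large $\iota$. The sequence $f_\iota$ is locally bounded, because $f_\iota$ is a density that is nonincreasing on $(d_\iota,\infty)$.

Apply Lemma 3.4 with $r=(3k+4)d_\iota$. All functions in $\mathcal K_{k+1}$ are then nonincreasing on $[r,\infty)$. For $A\in\mathcal K_k$, integrating $DA=(y-r)B+C$ over $[y-\delta,y]$ gives

$$\delta^2B(y)+\delta C(y)\le A(y-\delta)\qquad\text{for } y\ge r+2\delta.$$

So if a sequence of functions $A$ is locally bounded, so are the corresponding sequences $B$ and $C$. Starting from $f_\iota$ and repeating this $k+1$ times, we see that the derivatives of $f_\iota$ up to order $k+1$ are locally bounded. By the Arzelà–Ascoli theorem and weak convergence, $D^kf_\iota\to\mathrm{He}_k\,\Phi'$ uniformly on compact subsets of $(0,\infty)$. This contradicts $\mathrm{He}_k(y^*)>0$.

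(ii) Choose $y\in(z,\bar z_k)$ with $\mathrm{He}_k(y)<0$. Take $n$ items that are known to be uniform on $[0,1]$, and let $f_n$ be the density of their sum $S$. Add one item whose ambiguity set consists of the nonincreasing densities of Theorem 2.3(i) on $[0,1]$, with the first $k$ moments of the density $2(1-v)$. Let $\tilde a$ have this density. Its law differs from that of the dominant member $\tilde a^*$, whose density is a step function.

Select all items and put $b=\nu(x)+y\sigma(x)$. The modified margin condition holds for large $n$. Let $\varphi(u)=\text{Prob}(S>b-u)$. By Fourier inversion, each derivative of the standardized density of $S$ converges uniformly to that of $\Phi'$. Hence $\varphi^{(k+1)}(u)=D^kf_n(b-u)<0$ on $[0,1]$ for large $n$. Since the first $k$ moments agree, Taylor's formula gives

$$E\varphi(\tilde a^*)-E\varphi(\tilde a)=\frac1{k!}\int_0^1\varphi^{(k+1)}(u)\big[E(\tilde a^*-u)_+^k-E(\tilde a-u)_+^k\big]\,du.$$

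The bracket is continuous, nonnegative, and not identically zero. The integral is thus negative, and (3.2) fails. ∎

**Proposition 5.2.** *For $k=1$, Theorem 3.1 becomes false under each of the following changes:*

(i) *the constant 2 is replaced by a smaller one;*

(ii) *regularity is dropped, even if 2 is replaced by any larger constant;*

(iii) *regularity is replaced by unimodality, even if 2 is replaced by any larger constant.*

*Proof.* All items are selected in the following examples.

(i) Let $F(y)=y^2$ on $[0,1]$ and $0<\delta<1$. Let $\psi\ge0$ be a nonzero smooth function with compact support in $(1-\delta,1)$. For small $\lambda>0$, the function $F-\lambda\psi'$ is a log-concave CDF. This perturbation lowers $E(\tilde a-u)_+$ by $\lambda\psi(u)$, so $F$ is dominant in $\mathcal F_2=\{F,F-\lambda\psi'\}$.

Take $\mathcal F_1=\{F\}$ and $b=2-\delta=\nu(x)+2d(x)-\delta$. On the support of $\psi$, we have $\text{Prob}(\tilde a_1>b-y)=1-(b-y)^2$. Two integrations by parts show that the perturbation raises the violation probability by $2\lambda\int\psi>0$.

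(ii) Let each $\mathcal F_i$ contain all distributions on $[0,1]$ with mean $1/2$. The Bernoulli distribution is dominant. Take any $b\in[0,n)$, put $j=\lfloor b\rfloor$, and choose $a$ with $\max\{b-j,1/2\}<a<1$. Replace one Bernoulli volume by a volume that equals $a$ with probability $1/(2a)$ and zero otherwise. The violation probability increases by

$$\binom{n-1}{j}2^{-(n-1)}\Big(\frac1{2a}-\frac12\Big)>0.$$

(iii) Let $n$ volumes equal 1 with probability $1/2$ and be uniform on $[0,1]$ otherwise. Let one more volume be either zero or uniform on $[-\delta,\delta]$, the latter being dominant. All these distributions are unimodal. Take $b=n-\delta^2$, which exceeds the mean by $n/4-\delta^2$. As $\delta\to0$, the violation probability tends to $2^{-n}$ for the zero volume and to $2^{-n-1}$ for the dominant one. ∎

### 5.2. Several constraints and sums of lifetimes.

Theorem 3.1 applies to each constraint of the multidimensional CCKP in [35, section 5.2]. If the rows are mutually independent and each satisfies the assumptions of the theorem, including (3.1), it also evaluates the joint chance constraint. The worst-case probability that some row is violated is $1-\prod_j(1-P_j^*(x))$, where $P_j^*$ refers to row $j$.

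A second consequence concerns reliability. For identically distributed lifetimes with increasing failure rate, a classical bound of Barlow and Proschan [2] compares their sum with a sum of exponential variables at times below the mean of *one* lifetime. The next result extends the comparison up to $n-2$ mean lifetimes.

**Corollary 5.3.** *Let $Z_1,\dots,Z_n\ge0$ be independent, with log-concave survival functions and means $d_i>0$. Let $E_1,\dots,E_n$ be independent standard exponential variables. Then*

$$\text{Prob}\Big(\sum_iZ_i<y\Big)\le\text{Prob}\Big(\sum_id_iE_i<y\Big)\qquad\text{for } y\le\sum_id_i-2\max_id_i.$$

*Proof.* Suppose first that the inequality on $y$ is strict. The variable $-\min\{Z_i,w\}$ has a log-concave CDF on $[-w,0]$. By Theorem 2.3(iii) without the MATPD bound, it is dominated by a variable $-\min\{E_i/\lambda_i,w\}$ with the same mean. For large $w$, Theorem 3.1 applies with $k=1$ and $b=-y$. As $w\to\infty$, we have $\lambda_i\to1/d_i$, and the claim follows. The endpoint follows by left-continuity. ∎

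## 6. A numerical example.

Consider ten selected items with independent volumes, each with a nonincreasing density on $[0,1]$ (an atom at zero is allowed) and mean $1/4$. Condition (3.1) holds for $b\ge4$. Table 1 compares three quantities. The first is the MATPD bound of [35], which here is the tail of a sum of ten uniform variables and does not use the mean. The second is the best exponential bound that uses both the mean and monotonicity,

$$\inf_{\lambda>0}\ e^{-\lambda b}\Big(\frac12+\frac{e^\lambda-1}{2\lambda}\Big)^{10},$$

on which an EVaR model for this ambiguity set is based. The third is the exact value (4.2).

**Table 1.** *Bounds on the worst-case violation probability, and its exact value.*

| $b$ | MATPD bound | Exponential bound | Exact value |
|---|---|---|---|
| 4 | 0.861 | 0.379 | 0.0789 |
| 5 | 0.500 | 0.0747 | 0.0113 |
| 6 | 0.139 | 0.0068 | 0.00084 |

For $b=5$ and $\alpha=0.05$, both bounds reject the selection, although its worst-case risk is less than a quarter of the tolerance.

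## 7. Conclusions.

For independent regular volumes, a dominant member of each ambiguity set determines the worst-case violation probability exactly beyond the margin (3.1). In that range, the worst-case distributions depend on neither the selection nor the capacity. Shape and moment information can therefore be combined there without the loss caused by EVaR or other bounds.

Several questions remain. We do not identify the worst case inside the margin, which matters when one item can consume most of the spare capacity. The constant $2k^2$ has not been optimized for $k\ge2$. Proposition 5.2 excludes general unimodal volumes, but its example is skewed to the left, and the theorem may extend to all unimodal distributions that are skewed to the right. It would also be useful to treat ambiguity sets without a dominant member, for which Theorem 3.2 still describes the objective faced by each marginal distribution.
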